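# Source Separation with Side Information from Unlabeled Mixtures: The Supervised Rate with Logarithmically Many Clean Examples for Curved Source Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how much training data is needed to separate unknown nonlinear sources from one linear mixture and side information. Each source is a $\beta$-smooth function of its side information and a hidden innovation. These variables have a density bounded above and below on a cube. The mixture is assumed to be stably invertible and to satisfy a curvature condition, which can be met with one measurement more than the total innovation dimension. The error is measured on the projected sources, away from the boundary of the cube.

For $\beta\ge3$, we give an algorithm that learns from $N$ unlabeled mixtures and $\ell$ clean examples of each source. At noise variance $\sigma^2$ its mean-squared error is $O(\sigma^2+N^{-2\beta/d_*}+e^{-c\ell})$, where $d_*$ is the dimension of the largest single source. The first two terms cannot be improved even if every training mixture comes with its ground truth. Hence $O(\log N)$ clean examples make $N$ mixtures as valuable as $N$ fully supervised examples, up to a constant factor. This fails without curvature, and in particular without the extra measurement. Near generic models with $\beta\ge9$, the same bound holds with no clean examples, up to constant offsets and a relabeling of the sources that lack side information.

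## I. INTRODUCTION

Separating a single mixture requires a model of each source, and that model has to be learned. In many applications mixtures are plentiful and isolated sources are scarce:

- *Art investigation*: the X-ray of a double-sided panel superimposes two paintings. Photographs provide side information, but clean X-rays must come from other, single-sided panels [1], [2].
- *Audio*: recordings of natural scenes are easy to collect, whereas their isolated constituents are not [3].

Sabetsarvestani, Renna, Kiraly and Rodrigues [1] characterized separation with side information for *known* low-rank Gaussian mixture priors. The innovation subspaces must intersect trivially, and one measurement beyond their total dimension then suffices. Their work leaves three issues open.

- *Learning*: the error caused by estimating the priors is excluded from the analysis.
- *Supervision*: the priors are fitted to clean examples, of which the application in [1] had eight image pairs. Later work trains on the mixtures themselves [4], without error guarantees.
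- *Modeling*: the sources must lie on finitely many flat pieces.

Learning from mixtures appears to be costly, because a mixture depends on the latent variables of all sources at once and the innovations are never observed. We show that for curved models it costs nothing in the rate.

### A. Contributions

The following results concern the model and the interior error criterion of Section III.

1. For every smooth, stably invertible, curved model, $N$ mixtures and $O(\log N)$ clean examples give error $O(\sigma^2+N^{-2\beta/d_*})$ (Theorem 1). The sources may be dependent, and no genericity is assumed.
2. This is the minimax rate even under full supervision, with no logarithmic gap (Theorem 2).
3. Without curvature the rate is polynomially worse, even for independent sources (Theorem 3).
4. Near generic models of smoothness $\beta\ge9$, mixtures alone give the same bound, up to offsets and relabeling (Theorem 4).

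### B. Organization

Section II discusses earlier work. Section III presents the model and the algorithm, Section IV states the guarantees, and Section V concludes. The proofs are in the Appendices.

### C. Notation

The norm $\|f\|_\beta$ is the largest essential supremum of the weak derivatives of $f$ of order at most $\beta$. Euclidean norms are written $|\cdot|$ and $L^2$ norms $\|\cdot\|$. Unless stated otherwise, the positive constants $c,C$ depend only on the dimensions and on the parameters $\beta,L,\rho$ below.

## II. RELATED WORK

### A. Blind Source Separation

Linear independent component analysis is identifiable by Comon's theorem [5]. The closest nonlinear results concern additive decoders. Lachapelle et al. [6] prove identifiability when the first derivatives and the within-source second derivatives are linearly independent. This takes a number of observations quadratic in the source dimensions. Brady et al. [7] and Matthes et al. [8] weaken the condition, but still require the sources to bend in independent directions. These theorems concern exact fits at the population level and give no rates. Our curvature condition follows from that of [6], and it allows all sources to share one normal direction.

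Estimating the mixture manifold without using additivity gives rates governed by the total dimension [9]. Additive regression avoids this cost [10], but it has observed covariates.

### B. Informed Source Separation

Separation with known priors is treated in [1] and, for general distributions, in [11]. The method of [2] learns coupled dictionaries from clean examples. In classification, Castelli and Cover [12] showed that labels can have exponential value once unlabeled data identify the mixture components. Theorem 1 has a similar form, although the unknown here is a tuple of functions.

Several ingredients of our proofs are borrowed. Compactness of cross terms is familiar from additive regression [13]. Refinement with fresh, geometrically growing batches comes from randomized approximation [14], [15]. Sums of submanifolds with several decompositions go back to Lie and Wirtinger, see [16]. Genericity is understood in the sense of prevalence [17].

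## III. PROPOSED SOURCE SEPARATION APPROACH

There are $K\ge2$ sources $x_k=f_k(\xi_k)$, where
$$\xi_k=(y_k,z_k)\in\Omega_k=[0,1]^{d_k}.$$
The side information $y_k$ has dimension $p_k\ge0$ and the innovation $z_k$ has dimension $s_k\ge1$. Put $s=\sum s_k$, $d=\sum d_k$, $d_*=\max d_k$ and $\Omega=\prod\Omega_k$. A *mixture* is
$$w=\Big(\Phi\sum_kx_k,\ y\Big)+n,\qquad n\sim\mathcal N(0,\sigma^2I),\tag{1}$$
where $\Phi$ has $m$ rows and $n$ is independent of $\xi$.

Write $F_k=\Phi f_k$. For any tuple $G=(G_k)$, define
$$\bar G(\xi)=\sum_kG_k(\xi_k),\qquad W_G(\xi)=(\bar G(\xi),y).$$
Its tangent spaces are $T_k=\operatorname{Im}\partial_zG_k$ and $T=\sum T_k$. The orthogonal projectors onto $T_k^\perp$ and $T^\perp$ are $P_k$ and $P$.

Fix an integer $\beta\ge3$ and a constant $L\ge2$. We assume:

- **(A1) Smoothness.** $\|F_k\|_\beta\le L$, and $\xi$ has a density on $\Omega$ with values in $[1/L,L]$.
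- **(A2) Stable invertibility.** $|W_F(\xi)-W_F(\xi')|\ge|\xi-\xi'|/L$.
- **(A3) Curvature.** At each $\xi$ there is a unit vector $\nu\perp T$ such that the $s\times s$ matrix $\nu\cdot\partial_z^2\bar F$ has an inverse of norm at most $L$.

Assumption (A2) is a nonlinear counterpart of the zero-intersection condition of [1], and it requires $m\ge s$. Assumption (A3) requires $m\ge s+1$. Both hold at $m=s+1$, for large $L$, when $\bar F(\xi)=(z,|z|^2)$ or a small smooth additive perturbation of it.

Neither $F$ nor the density is known. The learner receives $N$ independent mixtures and, independently, $\ell$ noiseless *clean examples* $(\Phi x_k,y_k)$ of each source. It then computes estimates $\hat a_k$ from a new mixture. For a fixed $\rho\in(0,1/2)$, the error is
$$\mathrm{MSE}=\mathbb E\Big[\sum_k|\hat a_k-\Phi x_k|^2\,\mathbf 1\{\xi\in[\rho,1-\rho]^d\}\Big].\tag{2}$$
The targets are the projected sources, because mixtures reveal nothing about the components of $f_k$ in $\ker\Phi$. In the X-ray application of [1], $\Phi=I$.

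### A. Learning the Source Models

The algorithm uses constants $\rho',C_0,\tau,B_0,\kappa,\varepsilon,\gamma,\lambda$, fixed in this order in the Appendices. It does not use $\sigma$. All minimizers are chosen measurably.

*Pilot.* Let $\mathcal S_k(G)=\{(G_k(\xi_k),y_k):\xi_k\in\Omega_k\}$. Among tuples satisfying (A1) and (A2), choose $G^0$ to minimize the largest Hausdorff distance between $\mathcal S_k(G^0)$ and the first $\lfloor\ell/2\rfloor$ clean examples of source $k$. Denote its projectors by $P^0$ and $P_k^0$.

*Constraint set.* Let $\Gamma_k=[\rho',1-\rho']^{d_k}$, $\Gamma=\prod\Gamma_k$ and $\mathcal H=\bigoplus L^2(\Gamma_k;\mathbb R^m)$. Let $A_k$ be a mollification of $(\partial_zG^0_k)^{\mathsf T}$ at a fixed scale, small enough that the error is at most $1/(4KL)$. Stack the $A_k$ into an $s\times m$ matrix function $A$. Define the closed convex set
$$\mathcal C=\{G\in\mathcal H:\ A_k(G_k-G_k^0)=0,\ \|G_k-G^0_k\|_{C^1}\le\varepsilon,\ \|G_k\|_\beta\le C_0\ \ \forall k\}.$$

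*Residuals.* Given $G\in\mathcal C$, a mixture $w=(v,u)$ is *accepted* if some $\hat\xi=(u,\hat z)\in\Gamma$ satisfies
$$A(\hat\xi)e=0,\qquad|e|\le\tau,\qquad\text{where }e=v-\bar G(\hat\xi).\tag{3}$$
Its residual is $r=-P^0(\hat\xi)e$. A clean example of source $k$ is tested in the same way with $G_k$ and $A_k$. This gives a point $\tilde\xi_k$ and the residual $\tilde r_k=-e$. Rejected samples have residual zero.

*Update.* Divide $\Gamma_k$ into $\lfloor B^{1/d_k}\rfloor^{d_k}$ equal cubes. Let $S_B$ be the orthogonal projection in $\mathcal H$ onto piecewise polynomials of degree less than $\beta$, and let $\Psi_B^k$ be its kernel on $\Gamma_k$. From $B$ mixtures and one clean example of each source, form
$$g_k=\frac1B\sum_{i=1}^B\Psi^k_B(\cdot,\hat\xi^i_k)\,r^i+\kappa\,\Psi^k_{B_0}(\cdot,\tilde\xi_k)\,\tilde r_k.\tag{4}$$
The mixtures act at a resolution that grows with $B$. The clean examples act at a fixed coarse resolution.

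> **Algorithm 1: Learning**
>
> 1. Compute the pilot $G^0$.
> 2. For $t=0,1,\dots$, while enough unused data remain, compute (4) at $G^t$ from fresh data with $B=\lceil\lambda^t\rceil$. Let $G^{t+1}$ be the projection of $G^t-\gamma g$ onto $\mathcal C$.
> 3. Return the last iterate $G$.

### B. Separating the Signals

> **Algorithm 2: Separation**
>
> 1. Find $\hat\xi\in\Gamma$ minimizing $|W_G(\hat\xi)-w|$.
> 2. Return $\hat a_k=G_k(\hat\xi_k)$.

## IV. PROPOSED SEPARATION APPROACH: LEARNING GUARANTEES

The results rest on two lemmas. The first says that a pilot of constant accuracy provides coordinates for the true model.

**Lemma 1.** There are $\rho'$ and $C_0$ such that every small $\varepsilon>0$ admits an $\eta>0$ with the following property. Suppose that $F$ and $G^0$ satisfy (A1) and (A2), and that $\mathcal S_k(F)$ and $\mathcal S_k(G^0)$ are within Hausdorff distance $\eta$ for all $k$. Then there are $C_0$-bi-Lipschitz maps $\chi_k:\Gamma_k\to\Omega_k$ that preserve $y_k$ and satisfy $\|\chi_k\|_\beta\le C_0$, such that
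$$F^*=(F_k\circ\chi_k)_k\in\mathcal C.$$
Moreover, $\chi_k(\Gamma_k)$ contains $[\rho,1-\rho]^{d_k}$ and has distance at least $1/C_0$ from $\partial\Omega_k$.

*Proof.* See Appendix A. □

Let $P$ be the projector of $F^*$. To first order, a mixture reveals the model error $\delta=G-F^*$ only through
$$\mathcal L\delta(\xi)=P(\xi)\sum_k\delta_k(\xi_k),\qquad\xi\in\Gamma.$$
When $m=s+1$ this is one number per sample. It nevertheless controls all the fine-scale error of every source.

**Lemma 2.** In the setting of Lemma 1, assume also (A3). Every $\delta\in\mathcal H$ with $A_k\delta_k=0$ for all $k$ can be written $\delta=\delta'+\delta''$, where
$$\|\delta'\|\le C\|\mathcal L\delta\|,\qquad\|\delta''\|_{C^1}\le C\|\delta\|.$$
Consequently,
$$\|\delta-S_B\delta\|\le C\|\mathcal L\delta\|+CB^{-1/d_*}\|\delta\|.\tag{5}$$

*Proof.* See Appendix B. □

### A. Learning with Few Clean Examples

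**Theorem 1.** For every model satisfying (A1)–(A3), every $\sigma\ge0$ and all $N,\ell\ge2$, Algorithms 1 and 2 achieve
$$\mathrm{MSE}\le C\big(\sigma^2+N^{-2\beta/d_*}+e^{-c\ell}\big).$$

*Proof.* See Appendix C. □

**Theorem 2.** Suppose that some model satisfies (A1)–(A3) with constant $L/2$, and let $\sigma\le1$. Give the learner the sources and the latent variables of all training data. For every learner, some model satisfying (A1)–(A3), with uniform $\xi$, has
$$\mathrm{MSE}\ge c\big(\sigma^2+(N+\ell)^{-2\beta/d_*}\big).$$

*Proof.* See Appendix D. □

For $C\log N\le\ell\le N$, the minimax error is therefore of order $\sigma^2+N^{-2\beta/d_*}$, whether or not the mixtures are labeled. A method trained only on clean examples needs on the order of $\epsilon^{-d_*/(2\beta)}$ of them to guarantee error $\epsilon\ge C\sigma^2$. With that many mixtures, $O(\log(1/\epsilon))$ clean examples suffice.

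The next result shows that (A3) cannot be dropped.

**Theorem 3.** Let $m\ge s$ and $\sigma=0$, and let $L$ be large enough. For every learner with $N$ unlabeled mixtures and $\ell$ clean examples, some model satisfying (A1) and (A2), with uniform $\xi$, has
$$\mathrm{MSE}\ge c\min\big\{\ell^{-2\beta/d_*},\ N^{-2\beta/(\beta+d_*)}\big\}.$$

*Proof.* See Appendix D. □

Thus $s$ measurements can suffice to invert a known model, but the guarantee of Theorem 1 requires $s+1$.

### B. Learning with No Clean Examples

Call an interior point $\xi=(y,z)$ *rigid* for $F$ if the following conditions hold, with $y$ held fixed in the first two.

- **(R1)** Let $M_1,M_2$ be $C^7$ submanifolds through $0$ whose tangent spaces $U,V$ satisfy $U\oplus V=T$. If $\bar F(\xi)+M_1+M_2$ lies locally in the image of $\bar F(y,\cdot)$, then each $T_k$ lies in $U$ or in $V$.
- **(R2)** If $C^7$ maps $\delta_k(z_k)$ satisfy $\sum\delta_k=\partial_z\bar F\,X$ near $z$, where $X=(X_k)$, then $\partial X_l/\partial z_k=0$ at $z$ for $l\ne k$.
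- **(R3)** If $p_k\ge1$, there is no vector $a$ with $\partial_{y_{k,1}}\partial_zF_k\equiv\partial_z^2F_k(a,\cdot)$ modulo $T_k$.

Call $F$ *rigid* if its rigid points are dense.

**Theorem 4.** Let $\beta\ge9$ and $m\ge s+1$.

(a) Add to any $\beta$-smooth tuple a tuple of polynomial maps of degree at most $7$. For Lebesgue-almost every choice of coefficients, the result is rigid whenever it satisfies (A1)–(A3).

(b) Let $F^\circ$ be rigid and satisfy (A1)–(A3). There are $\eta_0,C>0$, depending on $F^\circ$, and a variant of Algorithm 1 that uses only mixtures, such that
$$\mathrm{MSE}\le C\big(\sigma^2+N^{-2\beta/d_*}\big)$$
for all models satisfying (A1)–(A3) with $\|F-F^\circ\|_\infty\le\eta_0$. Here the targets in (2) are $\Phi x_{\pi(k)}+b_k$. The permutation $\pi$ moves only sources without side information, $\sum b_k=0$, and neither depends on the test mixture. The algorithm depends on $F^\circ$ only through the numbers $\varepsilon,\gamma,\lambda$.

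*Proof.* See Appendices E and F. □

## V. CONCLUSION

For smooth, stably invertible, curved models, unlabeled mixtures supply all the fine-scale information needed for separation, at the fully supervised rate. Clean examples only correct a coarse component, and near generic, sufficiently smooth models they are needed only for offsets and labels.

The constants may grow rapidly with the dimensions, and the pilot is a nonconvex fit. We have not treated the boundary of the latent cube or tested the algorithm on images. We also do not know whether a bounded number of clean examples suffices uniformly in Theorem 1.

## APPENDIX A: PROOF OF LEMMA 1

By (A1) and (A2), the parametrizations $\xi_k\mapsto(F_k(\xi_k),y_k)$ are uniformly bi-Lipschitz. Let $\Lambda$ bound the bi-Lipschitz constant of the transition between two such parametrizations of the same set, and put $\rho'=\rho/(2\Lambda)$. The least singular value of $\partial_zG^0$ is at least $1/L$. Hence $A\,\partial_zG^0$ and $A_k\partial_zG^0_k$ have inverses of norm at most $2L^2$.

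Consider any sequence of pairs $(F,G^0)$ whose Hausdorff distances tend to zero. It suffices to prove the conclusion eventually along a subsequence, with $C_0$ independent of the sequence. By Arzelà–Ascoli, we may assume that $F$, $G^0$ and $A$ converge in $C^2$.

The limits of $F$ and $G^0$ parametrize the same sets $\mathcal S_k$. Their transition map $\chi_k^\infty$ is a $\Lambda$-bi-Lipschitz homeomorphism of $\Omega_k$ that preserves $y_k$. It preserves the boundary by invariance of domain, and it is $C^2$ in the interior. Therefore $\chi_k^\infty(\Gamma_k)$ has distance at least $\rho'/\Lambda$ from the boundary, and the preimage of $[\rho,1-\rho]^{d_k}$ lies in the interior of $\Gamma_k$.

Now solve
$$A_k(\xi_k)\big(F_k(y_k,\zeta)-G_k^0(\xi_k)\big)=0\tag{6}$$
for $\zeta$. In the limit, $\chi_k^\infty$ gives a solution at which the Jacobian in $\zeta$ has a uniformly bounded inverse. The implicit function theorem eventually gives solutions $\chi_k=(y_k,\zeta)$ on $\Gamma_k$ that converge to $\chi_k^\infty$ in $C^1$. Differentiating (6) bounds $\|\chi_k\|_\beta$ and $\|F_k\circ\chi_k\|_\beta$ uniformly.

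Also $F_k\circ\chi_k-G_k^0\to0$ in $C^1$. This gives $F^*\in\mathcal C$ and, since $\Gamma_k$ is convex, the bi-Lipschitz bound. The distance from the boundary persists under uniform convergence, and the covering property persists by a degree argument. □

## APPENDIX B: PROOF OF LEMMA 2

We first record a consequence of curvature.

**Fact.** If a fixed vector $e$ lies in $T(\xi)$ as $z_l$ ranges over an open set, then its component in $T_l$ vanishes there. In particular, no nonzero vector lies in $T_l$ for all such $z_l$.

To see this, write $e=\partial_z\bar F\,X$, differentiate in $z_l$ and multiply by $\nu$. This gives $(\nu\cdot\partial_z^2F_l)X_l=0$. The matrix in (A3) is block diagonal, so $X_l=0$. The Fact is unaffected by the reparametrizations $\chi_k$.

Let $\langle\cdot\rangle_k$ denote the average over all variables of $\Gamma$ except $\xi_k$, and put
$$M_k(\xi_k)=\langle P\rangle_k+A_k^{\mathsf T}A_k.$$
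Suppose $e^{\mathsf T}M_ke=0$. Then $e\in T(\xi)$ for all values of the other variables, so the Fact gives $e\in T_k$. Also $A_ke=0$, and $A_k$ is injective on $T_k$ for small $\varepsilon$. Hence $e=0$.

The data $(F,G^0,\chi)$ obeying the stated bounds form a compact set in $C^2$. Therefore $M_k\succeq cI$ uniformly.

Averaging the definition of $\mathcal L\delta$ and using $A_k\delta_k=0$ gives
$$\delta_k=\underbrace{M_k^{-1}\langle\mathcal L\delta\rangle_k}_{\delta_k'}\ \underbrace{-\,M_k^{-1}\sum_{l\ne k}\langle P\delta_l\rangle_k}_{\delta''_k}.\tag{7}$$
Jensen's inequality bounds $\|\delta'\|$. In $\delta_k''$, the variable $\xi_k$ enters only through $M_k$ and $P$, which are bounded in $C^1$. Hence $\|\delta''\|_{C^1}\le C\|\delta\|$. Approximating $\delta''$ by piecewise constants proves (5). □

## APPENDIX C: PROOF OF THEOREM 1

The estimates and the targets are bounded, so we may assume that $\sigma$ is below a fixed constant.

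With probability at least $1-Ce^{-c\ell}$, the pilot examples are $\eta/2$-dense in every $\mathcal S_k(F)$. Then Lemma 1 applies. The complementary event contributes at most $Ce^{-c\ell}$ to the error. We condition on a successful pilot.

For $G\in\mathcal C$, write $\delta=G-F^*$ and $|\delta|^2(\xi)=\sum|\delta_k(\xi_k)|^2$. Then $A_k\delta_k=0$ and $\|\delta_k\|_{C^1}\le2\varepsilon$. For small $\varepsilon$, the map $W_G$ satisfies (A2) on $\Gamma$ with constant $2L$.

**Lemma 3.** If $\tau$ is small and $\varepsilon$ is small relative to $\tau$, the following statements hold with constants independent of $\varepsilon$.

1. An accepted mixture has a unique $\hat\xi$, and
$$|r-\mathcal L\delta(\hat\xi)|\le C\big(\varepsilon|\delta|(\hat\xi)+|n|\big).$$
2. On the acceptance event, $\hat\xi$ has a density on $\Gamma$ with values in $[c,C]$.
3. For accepted clean examples, $\tilde\xi_k$ has such a density on $\Gamma_k$, and $\tilde r_k=\delta_k(\tilde\xi_k)$.

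*Proof.* Two solutions of (3) are within $C\tau$ of each other. The Jacobian of $Ae$ in $\hat z$ is $-A\,\partial_z\bar G+O(\tau)$, which is uniformly invertible. The second derivatives are bounded, so the solution is unique for small $\tau$.

If $|n|>\tau$, the inequality in statement 1 is immediate. Otherwise put $\Delta=\xi-\chi(\hat\xi)$. By (A2), $|\Delta|\le C\tau$. Its $y$-part has norm at most $|n|$, and Taylor's formula gives
$$e+\bar\delta(\hat\xi)=\partial_z\bar F(\chi(\hat\xi))\Delta_z+O(|\Delta|^2+|n|).\tag{8}$$
Apply $A(\hat\xi)$ and absorb the quadratic term. This gives $|\Delta|+|e|\le C(|\delta|(\hat\xi)+|n|)$. Now apply $P(\hat\xi)$ to (8) and use $|P-P^0|\le C\varepsilon$. Statement 1 follows.

For statement 2, fix $n=(n_v,n_y)$ with $|n|\le\tau$. Accepted pairs $(\xi,\hat\xi)$ solve
$$\hat y=y+n_y,\qquad A(\hat\xi)\big(\bar F(\xi)+n_v-\bar G(\hat\xi)\big)=0.$$
Since $|\Delta|\le C\tau$, the Jacobians of this system in $\xi$ and in $\hat\xi$ are bounded and have bounded inverses. Each of the two points determines the other. A change of variables gives the upper bound on the density.

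If $|n|\le c\tau$, the implicit function theorem gives every $\hat\xi\in\Gamma$ a partner $\xi$ within $C(\varepsilon+|n|)$ of $\chi(\hat\xi)$. This partner lies in $\Omega$ and has $|e|\le\tau$. The event $|n|\le c\tau$ has probability at least $1/2$, which gives the lower bound.

On the event $|n|>\tau$, the mixture $w$ has a Lebesgue density bounded uniformly in $\sigma$. The accepted points $w$ with $\hat\xi\in E$ have volume at most $C\operatorname{vol}(E)$. So this event also contributes a bounded density.

For statement 3, apply the same argument to a single source with $n=0$. The partner of $\tilde\xi_k$ is exactly $\chi_k(\tilde\xi_k)$, because $A_k\delta_k=0$. □

*Drift.* Put $\alpha=\beta/d_*$. Piecewise polynomial projection satisfies
$$\|\delta-S_B\delta\|_\infty\le CB^{-\alpha},\qquad\|\Psi_B^k(\cdot,\xi_k)\|^2\le CB.$$
Write (4) as $g=g^{\rm mix}+\kappa g^{\rm cl}$. One mixture contributes $\overline{S_B\delta}(\hat\xi)\cdot r$ to the average $\langle\delta,g^{\rm mix}\rangle$, and $\bar\delta\cdot\mathcal L\delta=|\mathcal L\delta|^2$. Lemma 3 and Young's inequality give
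$$\mathbb E\langle\delta,g^{\rm mix}\rangle\ge c\|\mathcal L\delta\|^2-C\varepsilon\|\delta\|^2-C\varepsilon^{-1}(\sigma^2+B^{-2\alpha}).\tag{9}$$

For the clean term, use $a\cdot b\ge\frac12|a|^2-\frac12|a-b|^2$, Lemma 3 and (5). For a large enough constant $B_0$,
$$\mathbb E\langle\delta,g^{\rm cl}\rangle\ge c\|\delta\|^2-C\|\delta-S_{B_0}\delta\|^2\ge c'\|\delta\|^2-C'\|\mathcal L\delta\|^2.\tag{10}$$
Choose $\kappa$ so that the first term of (9) dominates $\kappa C'\|\mathcal L\delta\|^2$. Then choose $\varepsilon$ small relative to $\kappa c'$. We obtain
$$\mathbb E\langle\delta,g\rangle\ge c\|\delta\|^2-C(\sigma^2+B^{-2\alpha}).\tag{11}$$

*Second moment.* By Lemma 3, $\mathbb E|r|^2\le C(\|\delta\|^2+\sigma^2)$. The variance of $g^{\rm mix}$ is at most $B^{-1}\cdot CB\,\mathbb E|r|^2$. For any $\varphi\in\mathcal H$, the density bound gives
$$|\langle\varphi,\mathbb Eg^{\rm mix}\rangle|=\big|\mathbb E\,\overline{S_B\varphi}(\hat\xi)\cdot r\big|\le C\|\varphi\|(\mathbb E|r|^2)^{1/2}.$$
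The clean term has second moment at most $CB_0\|\delta\|^2$. Hence
$$\mathbb E\|g\|^2\le C(\|\delta\|^2+\sigma^2).\tag{12}$$

*Recursion.* Projection onto $\mathcal C$ does not increase the distance to $F^*\in\mathcal C$. Let $a_t=\mathbb E\|G^t-F^*\|^2$. Each step uses fresh data, so for a small constant $\gamma$, (11) and (12) give
$$a_{t+1}\le q\,a_t+C(\sigma^2+\lambda^{-2\alpha t}),\qquad q<1.$$
Choose $\lambda>1$ with $\lambda^{-2\alpha}=(1+q)/2$. Then $a_t\le C(\sigma^2+\lambda^{-2\alpha t})$.

The first $t$ steps use at most $C\lambda^t$ mixtures and $t$ clean examples of each source. At termination, therefore,
$$a_t\le C(\sigma^2+N^{-2\alpha}+e^{-c\ell}).$$

*Separation.* If the test point $\xi$ lies in $[\rho,1-\rho]^d$, then $\xi=\chi(\xi^*)$ for some $\xi^*\in\Gamma$. The choice of $\hat\xi$ in Algorithm 2 gives
$$|W_G(\hat\xi)-W_G(\xi^*)|\le2\big(|\bar\delta(\xi^*)|+|n|\big).$$
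Hence $|\hat a_k-\Phi x_k|\le C(|\delta|(\xi^*)+|n|)$. Since $\xi^*$ has a bounded density, the theorem follows. □

## APPENDIX D: PROOFS OF THEOREMS 2 AND 3

Both proofs use the standard hypercube method [18]. Assume $d_1=d_*$ and divide $\Omega_1$ into cubes $J$ of a small side $h$. Let $\varphi_J$ be a rescaled smooth bump with values in $[0,1]$, supported in $J$ and equal to one on the concentric cube of side $h/2$. Put $t=c_1h^\beta$, with $c_1$ small.

*Theorem 2.* Take $h^{-d_*}\ge2(N+\ell)$, of order $N+\ell$. Start from a model with constant $L/2$. Add $t\sum\omega_J\varphi_J$ to $F_1$, where the $\omega_J$ are independent and uniform in the unit ball of $\mathbb R^m$. All resulting models satisfy (A1)–(A3).

With probability at least $c$, the test point is interior and $\xi_1$ lies in the central part of a cube $J$ containing no training point. Reveal the noise, all coefficients except $\omega_J$, and all latent variables except $z_2$. The remaining observation is
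$$F_2(y_2,z_2)+t\omega_J.\tag{13}$$

Compare $z_2$ with its translate by $c_2t$ along the first axis. For small $c_2$, the two laws of (13) have total variation distance at most $1/2$. By (A2), the two targets differ by at least $c_2t/L$. So the two conditional errors sum to at least $ct^2$. Integrating over the uniform $z_2$ gives Bayes error at least $ct^2$, which is of order $(N+\ell)^{-2\beta/d_*}$.

For the term $\sigma^2$, reveal the whole model instead. Repeat the comparison with Gaussian noise in place of $t\omega_J$ and with $\sigma$ in place of $t$. □

*Theorem 3.* Let $F_k$ place $z_k$ in the $k$th coordinate block of $\mathbb R^s\subseteq\mathbb R^m$. Add $\varphi(\xi_1)e$ to $F_1$, where $e$ is the first basis vector of the second block and
$$\varphi=t\sum_J\omega_J\varphi_J,\qquad\omega_J\in\{0,1\}.$$
These models satisfy (A1) and (A2). The mixture reveals $\xi_1$, and estimating $\Phi x_1$ entails estimating $\varphi(\xi_1)$.

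The map $W_F$ is a volume-preserving shear, so a mixture is uniform on a sheared cube. Flipping $\omega_J$ changes its law by at most $th^{d_*}$ in total variation. It changes the law of a clean example by at most $h^{d_*}$. Choose $h$ of the largest order for which
$$Nth^{d_*}+\ell h^{d_*}\le1/2.$$

Restrict the test integral to a fixed box contained in $W_F([\rho,1-\rho]^d)$ for all $\omega$. For a constant fraction of the cubes $J$, the comparison between $\omega_J=0$ and $\omega_J=1$ contributes at least $ct^2h^{d_*}$ to the average error. Summing over $J$ gives $ct^2$, which is the stated bound. □

## APPENDIX E: PROOF OF THEOREM 4(a)

At a fixed point, the polynomial coefficients parametrize all Taylor coefficients of order at most $7$. The exceptional Taylor coefficients found below lie in semialgebraic null sets. By Fubini's theorem, it suffices to work at one point.

For (R3), the matrix $\partial_{y_{k,1}}\partial_zF_k$ modulo $T_k$ varies freely in a space of dimension $s_k(m-s_k)$. This exceeds $s_k$, and the excluded subspace has dimension at most $s_k$.

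For (R1) and (R2) we may keep only the first $s+1$ measurements. Indeed, each property passes from such a projection to the full map, provided the projected $\partial_z\bar F$ has rank $s$.

Put the point at $z=0$, with $F_k(0)=0$. Generically, linear coordinates can be chosen so that $\partial_z\bar F(0)z=(z,0)$. The image of $\bar F$ is then the graph of a function
$$H(u)=\tfrac12Q(u,u)+H_3(u)+H_4(u)+\cdots,$$
where $H_j$ is homogeneous of degree $j$ and $Q$ is nondegenerate.

*Step 1: the constraint imposed by a splitting.* Say that $H$ *splits along* $U\oplus V=\mathbb R^s$ if, through degree $7$,
$$H\big(a+\psi(b),\ b+\phi(a)\big)=h_1(a)+h_2(b),\qquad a\in U,\ b\in V,\tag{14}$$
for maps $\phi:U\to V$, $\psi:V\to U$ and functions $h_1,h_2$ without constant or linear terms. Submanifolds as in (R1), written as graphs, give such a splitting.

Degree two of (14) says that $Q(U,V)=0$. In degree $j\ge3$, it reads
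$$H_j(a,b)+Q(a,\psi_{j-1}(b))+Q(b,\phi_{j-1}(a))-h_{1,j}(a)-h_{2,j}(b)=R_j,$$
where $R_j$ involves only $Q,H_3,\dots,H_{j-1}$ and the terms of $\phi,\psi$ of degree below $j-1$. The bidegrees $(j-1,1)$ and $(1,j-1)$ determine $\phi_{j-1}$ and $\psi_{j-1}$ recursively.

Call a homogeneous polynomial *thin* if it has no terms of degree at least two in both $a$ and $b$. We have shown that if two functions $H$ agree through degree $6$ and split along the same $U\oplus V$, then their terms $H_7$ differ by a thin polynomial. Derivatives of thin polynomials are thin.

*Step 2: an algebraic observation.* Call a linear form *mixed* if it is nonzero on both $U$ and $V$. We claim that if $\mu$ is mixed, $\theta$ is linear and $\mu^4\theta$ is thin, then $\theta=0$.

Write $\mu=\mu'(a)+\mu''(b)$ and $\theta=\theta'(a)+\theta''(b)$. The bidegrees $(3,2)$ and $(2,3)$ give
$$3\mu''\theta'+2\mu'\theta''=0,\qquad2\mu''\theta'+3\mu'\theta''=0.$$
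Hence $\theta'=\theta''=0$.

Now let $u_i$, $i\in I$, be mixed coordinates in any linear coordinate system. Suppose that $\sum_{i\in I}u_i^6\theta_i$ is thin, with $\theta_i$ linear. Applying $\partial_i^2$ shows that $u_i^4\big(30\theta_i+12(\partial_i\theta_i)u_i\big)$ is thin. By the claim the bracket vanishes, and so $\theta_i=0$.

*Step 3: dimension count.* Fix all Taylor coefficients of the $F_k$ except those of degree $6$. Add $z_i^6(e_i,0)$, with $e_i\in\mathbb R^s$, to the source containing $z_i$, for each $i\in I$. This leaves $H$ unchanged through degree $6$ and changes $H_7$ by
$$-\sum_{i\in I}u_i^6\,Q(e_i,u).$$

Let $I$ be the set of mixed coordinates of a splitting, and suppose that $I\ne\emptyset$. By Steps 1 and 2, at most one choice of $(e_i)_{i\in I}$ admits this splitting. So the coefficients admitting it have codimension at least $s|I|$.

The splitting is determined by the projector onto $U$ along $V$. For $i\notin I$, the $i$th row of this projector is zero or the $i$th unit row. Its trace is an integer. Hence the splittings with a given $I$ form a semialgebraic family of dimension at most $s|I|-1$. The dimension of a semialgebraic set is at most the dimension of its projection plus that of its largest fiber, and projections do not increase dimension [19]. So almost no choice of coefficients admits any of these splittings.

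There are finitely many splittings with $I=\emptyset$. If some $T_k$ lies in neither $U$ nor $V$, then the sum of two suitable coordinates of $z_k$ is mixed. Using this sum as a coordinate in Step 2 excludes the splitting for almost all coefficients.

Thus, generically, every splitting (14) puts each $T_k$ in $U$ or in $V$. This proves (R1).

*Step 4: proof of (R2).* Let $\mathcal R$ be the rational map that sends the degree-$7$ Taylor polynomials of the $F_k$ to that of the graph function of their sum. Take a tuple at which the conclusion of Step 3 holds and $d\mathcal R$ has maximal rank. Almost every tuple qualifies.

Near this tuple, the level set of $\mathcal R$ is a connected manifold with tangent space $\ker d\mathcal R$. Every tuple on it gives splittings of $H$, by separating one source from the rest. Each of its tangent spaces is therefore a sum of some of the $T_l$. By continuity, the $k$th one equals $T_k$. Hence every $(\dot F_k)\in\ker d\mathcal R$ satisfies $\operatorname{Im}\partial_z\dot F_k(0)\subseteq T_k$.

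Given $\delta$ and $X$ as in (R2), put $\dot F_k=\delta_k-\partial_zF_k\,X_k(0)-b_k$, with $b_k$ chosen so that $\dot F_k(0)=0$. Then $\sum b_k=0$ and
$$\sum_k\dot F_k=\partial_z\bar F\,(X-X(0)).$$
This variation is tangent to the graph, so its Taylor polynomial lies in $\ker d\mathcal R$. Differentiating in $z_k$ at $0$ gives (R2). □

## APPENDIX F: PROOF OF THEOREM 4(b)

*Step 1: uniqueness of the source manifolds.* Let $G$ satisfy (A1) and (A2), with $W_G(\Omega)=W_{F^\circ}(\Omega)$. Write $W_G^{-1}\circ W_{F^\circ}=(y,\zeta)$. This is a diffeomorphism of the interior of $\Omega$.

At a rigid point, apply (R1) to each $G_k$ against the remaining sources. Each tangent space of $G$ is then a sum of tangent spaces of $F^\circ$. Both lists have $K$ nonzero independent members, so they agree up to a permutation $\pi$. By density, continuity and connectedness, one $\pi$ works everywhere.

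Thus $\zeta_k$ depends only on $(y,z_{\pi(k)})$. The differences
$$b_k=G_k(y_k,\zeta_k)-F^\circ_{\pi(k)}(\xi_{\pi(k)})$$
involve distinct innovations and sum to zero. So they depend only on $y$.

For $j\ne k$, differentiation in a coordinate of $y_j$ gives
$$\partial b_k+\partial F^\circ_{\pi(k)}\in T_{\pi(k)}\qquad\text{for all }z_{\pi(k)}.\tag{15}$$
If $j=\pi(k)$ and $p_j\ge1$, differentiating (15) in $z_j$ contradicts (R3). Hence $\pi$ moves only sources without side information.

The second term of (15) therefore vanishes, and the Fact of Appendix B gives $\partial b_k=0$. So $b_k$ depends only on $y_k$. Since $\sum b_k=0$, each $b_k$ is constant.

*Step 2: the pilot.* Choose $G^0$ and a density satisfying (A1) and (A2) so that the law of $W_{G^0}$ is closest, in Wasserstein-1 distance, to the empirical law of half of the mixtures.

Fix $\eta_1>0$. That empirical law is within $\eta_1$ of the true noiseless law except with probability $C(e^{-cN}+\sigma^2)$, with constants depending on $\eta_1$. This follows from Hoeffding's inequality on a finite partition and Markov's inequality for the noise. The exceptional event contributes no more than the claimed bound.

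Let $\eta_0,\eta_1\to0$. Every limit of pilots then has the same mixture support as $F^\circ$. By Step 1 and compactness, for small $\eta_0,\eta_1$ the hypothesis of Lemma 1 holds after the $F_k$ are relabeled and translated as in the theorem. Bounded translations do not affect the proof of that lemma.

*Step 3: the offsets.* Run Algorithm 1 with this pilot and $\kappa=0$, adding to $\mathcal C$ the linear constraints
$$\int_{\Gamma_k}P_k^0\,(G_k-G_k^0)=0,\qquad k<K.\tag{16}$$

We check that the truth can be made to satisfy them. In Appendix A, replace $F_k$ by $F_k+b_k$, with $b$ small and $\sum b_k=0$. Then $F^*$ is a $C^1$ function of $b$, and this function converges in $C^1$ along the subsequence.

In the limit, (16) holds at $b=0$, and its derivative in $(b_k)_{k<K}$ is block diagonal with blocks $\int P_k$. These blocks are positive definite by the Fact. By the inverse function theorem, a translation tending to zero makes $F^*$ satisfy (16).

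*Step 4: coercivity.* We claim that, for small $\eta_0,\eta_1$,
$$\|\delta\|\le C\|\mathcal L\delta\|\tag{17}$$
whenever $A_k\delta_k=0$ for all $k$ and $\int P_k^0\delta_k=0$ for $k<K$.

If not, take counterexamples with $\eta_0,\eta_1\to0$, $\|\delta\|=1$ and $\|\mathcal L\delta\|\to0$. By Lemma 2, a subsequence converges in $\mathcal H$. In the limit, $\|\delta\|=1$ and $\mathcal L\delta=0$, and $F^*=G^0$ is a reparametrized, relabeled translate of $F^\circ$. Property (R2) is invariant under these operations. By (7), $\delta$ is of class $C^{\beta-2}$, hence $C^7$.

Write $\bar\delta=\partial_z\bar F^*X$. By (R2) and continuity, $X_k$ depends only on $(y,z_k)$. The functions $\delta_k-\partial_zF_k^*X_k$ sum to zero, so they equal vectors $b_k(y)$. Thus $P_k\delta_k=P_kb_k(y)$.

By the Fact, $\delta_k(y_k,\cdot)$ determines $b_k(y)$, so $b_k$ depends only on $y_k$. Since $\sum b_k=0$, the $b_k$ are constant. The integral constraints give $b_k=0$ for $k<K$, and hence for all $k$. Therefore $\delta_k\in T_k\cap\ker A_k=\{0\}$, a contradiction.

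The constant in (17) does not depend on $\varepsilon$. Choose $\varepsilon$ small relative to it, and then decrease $\eta_0,\eta_1$ as Steps 2 and 3 require. Now (9) and (17) give (11) without any clean example. The rest of Appendix C applies unchanged, and the iteration stops only when the mixtures run out. □
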